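# A Short Proof of Uniform Convergence for Reversible Jump Deconvolution of Filtered Point Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Andrieu, Barat, and Doucet showed that their reversible jump sampler for noisy filtered point processes converges geometrically from almost every starting point, provided that no admissible superposition of pulses fits the data exactly. Their proof rests on drift and minorization conditions. We give a short elementary proof for the same model and under the same assumption. Observed just before its hyperparameters are redrawn, the sampler has a single empty state, which it reaches from anywhere in a fixed number of steps with probability bounded below. The resulting bound is explicit and uniform over all starting points. The limit is the posterior when the birth ratio carries the known correction of Roodaki, Bect, and Fleury. With the ratio as originally printed, the same bound holds, but the limit is the posterior reweighted by $1/k!$, where $k$ is the number of pulses.**

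***Index Terms*—Bayesian methods, deconvolution, Doeblin condition, reversible jump MCMC, uniform ergodicity.**

## I. INTRODUCTION

Many measuring devices record a sum of overlapping pulses in noise, and the number of pulses is as uncertain as their positions and shapes. A Bayesian treatment leads to a posterior distribution on a union of spaces of different dimensions, which can be sampled by reversible jump Markov chain Monte Carlo (MCMC) [6]. Andrieu, Barat, and Doucet [1] designed such a sampler for neutron detection. Their main theorem states that it converges at a geometric rate, with a constant that depends on the starting point.

The usual way to analyze a birth-and-death sampler is to follow a run of deaths down to the empty configuration. This idea appears in the work of Geyer and Møller [5] on point processes. Andrieu and Doucet [2] used it for sinusoid detection, with the hyperparameters held fixed. In [1], and in the parallel study [3], two unbounded hyperparameters are sampled as well: an intensity $\Lambda$ and a signal-to-noise ratio $\delta^2$. The proof in [1] minorizes the update of $\delta^2$ in every dimension, restricts $\Lambda$ to a bounded set, and controls returns to that set with a drift function. It takes five lemmas, two propositions, and the geometric ergodicity theorem of Meyn and Tweedie [7]. More recently, Qin [8] gave a general criterion based on Markov chain decomposition, which requires an $L^2$ contraction estimate within each model. We know of no proof of the theorem of [1] other than the original one.

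Here, we keep the run of deaths and show that neither hyperparameter needs to be controlled. An iteration consists of a move followed by a refreshment of the hyperparameters, and we observe the chain between the two. The intensity is then about to be redrawn from a law that depends only on the number of pulses, so it averages out, and no drift condition is needed. When there are no pulses, $\delta^2$ is about to be redrawn from its prior. The empty model is therefore a single state, and no density has to be minorized. Doeblin's classical argument [7, Ch. 16], which we reproduce, finishes the proof. Studying a sampler through a simpler interleaved chain is a standard device, due to Diebolt and Robert [4] and to Roberts and Rosenthal [9]. Our contribution is to notice that it removes both difficulties here.

We also prove two facts on which the theorem depends. The first is a uniform lower bound on the residual energy. In [1], it is inferred from pointwise positivity, although the parameter set is not compact; we obtain it from the causality of the pulses. The second is the invariance of the posterior, which requires the corrected birth ratio of Roodaki, Bect, and Fleury [10]. No lemma of [1] and no general ergodic theorem is used.

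Section II recalls the model. Section III describes the algorithm and states the convergence theorem, and Section IV concludes. Notation is collected in Appendix A, and the proof is in Appendix B.

## II. FILTERED POINT PROCESS MODEL

### A. Model of the Observations

The data $\mathbf y=(y_0,\dots,y_{T-1})^{\mathrm T}$, with $T\ge2$, are recorded at the times $0,T_e,\dots,(T-1)T_e$ of the window $[0,T_{obs}]$. A pulse is a pair $s=(t,\tau)$ in $S\triangleq(0,T_{obs})\times(0,\tau_{\max})$, consisting of an arrival time and a duration. Its unit response, with time constant $\kappa>0$, is

$$
h(u;\tau)=\begin{cases}0,&u\le0\\ 1-e^{-u/\kappa},&0<u<\tau\\ (1-e^{-\tau/\kappa})\,e^{-(u-\tau)/\kappa},&u\ge\tau.\end{cases}
$$

As in [1], the number $k$ of pulses is at most $m\triangleq k_{\max}=T-1$. For $\varphi=(s_1,\dots,s_k)\in S^k$, let $\mathbf H=\mathbf H(\varphi)$ be the matrix with entries $h(iT_e-t_j;\tau_j)$, where $0\le i\le T-1$ and $1\le j\le k$. The observation model is $\mathbf y\sim\mathcal N(\mathbf H\mathbf a,\sigma^2\mathbf I)$, where $\mathbf a$ is the vector of amplitudes. The assumption of the theorem in [1] is the following.

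**(A)** For every $k\le m$ and $\varphi\in S^k$, the vector $\mathbf y$ lies outside the column space of $\mathbf H(\varphi)$.

### B. Prior Distributions

The hyperparameters have proper priors $\Lambda\sim\mathcal Ga(\alpha_\Lambda,\beta_\Lambda)$ and $\delta^2\sim\mathcal{IG}(\alpha_\delta,\beta_\delta)$. The number of pulses follows the truncated Poisson law

$$
p(k|\Lambda)=\frac{\Lambda^k/k!}{\sum_{l=0}^m\Lambda^l/l!},\qquad 0\le k\le m,
$$

and the pulses are uniform on $S$. The noise variance has prior density proportional to $(\sigma^2)^{-\upsilon_0/2-1}e^{-\gamma_0/(2\sigma^2)}$, where $\upsilon_0,\gamma_0\ge0$; this includes Jeffreys' prior. The amplitudes have prior $\mathcal N(\mathbf 0,\sigma^2\delta^2(\mathbf H^{\mathrm T}\mathbf H)^{-1})$.

The last density contains the factor $|\mathbf H^{\mathrm T}\mathbf H|^{1/2}$. It therefore vanishes outside the set $\Phi_k$ of those $\varphi\in S^k$ for which $\mathbf H(\varphi)$ has rank $k$, and we work on these sets. Deleting a pulse maps $\Phi_k$ into $\Phi_{k-1}$, and $\Phi_0$ consists of the empty configuration.

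### C. Integration of the Nuisance Parameters

Let $\boldsymbol\Pi$ be the orthogonal projector onto the column space of $\mathbf H$, with $\boldsymbol\Pi=\mathbf 0$ if $k=0$. Set $n\triangleq(T+\upsilon_0)/2$ and

$$
Q(\delta^2,\varphi)\triangleq\gamma_0+\|\mathbf y-\boldsymbol\Pi\mathbf y\|^2+\frac{\|\boldsymbol\Pi\mathbf y\|^2}{1+\delta^2}.\tag{1}
$$

This is the quantity $\gamma_0+\mathbf y^{\mathrm T}\mathbf P_k\mathbf y$ of [1]. With $\zeta\triangleq\delta^2/(1+\delta^2)$ and $\hat{\mathbf a}\triangleq\zeta(\mathbf H^{\mathrm T}\mathbf H)^{-1}\mathbf H^{\mathrm T}\mathbf y$, completing the square gives

$$
\gamma_0+\|\mathbf y-\mathbf H\mathbf a\|^2+\delta^{-2}\|\mathbf H\mathbf a\|^2=Q+\zeta^{-1}\|\mathbf H(\mathbf a-\hat{\mathbf a})\|^2.\tag{2}
$$

Integrating out $\mathbf a$ and $\sigma^2$ leaves the posterior

$$
\pi(\Lambda,\delta^2,k,\varphi)\propto p(\Lambda)\,p(\delta^2)\,p(k|\Lambda)\,|S|^{-k}(1+\delta^2)^{-k/2}\,Q(\delta^2,\varphi)^{-n}\tag{3}
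$$

on the state space $\mathsf X\triangleq(0,\infty)^2\times\bigcup_{k=0}^m\{k\}\times\Phi_k$. Under (A), $Q$ is bounded away from zero (Lemma 1 in Appendix B), so $\pi$ is proper.

## III. BAYESIAN COMPUTATION

### A. The Reversible Jump Algorithm

Fix $c\in(0,1/2]$; the value used in [1] is $1/2$. Births and deaths are selected with probabilities

$$
b_k(\Lambda)=c\min\{1,\Lambda/(k+1)\}\ \ (k<m),\qquad b_m=0,\qquad d_k(\Lambda)=c\min\{1,k/\Lambda\}.
$$

If $\varphi^+\in\Phi_{k+1}$ is obtained from $\varphi\in\Phi_k$ by inserting one pulse, the birth ratio is

$$
r=\frac1{\sqrt{1+\delta^2}}\left(\frac{Q(\delta^2,\varphi)}{Q(\delta^2,\varphi^+)}\right)^{n}.\tag{4}
$$

Each iteration has two stages, as in the transition kernel [1, Eq. (10)].

**1. Move.** With $\Lambda$ and $\delta^2$ fixed, perform one of the following. Proposals outside $\mathsf X$ are rejected.

- *Birth*, with probability $b_k$. Draw a pulse uniformly on $S$, insert it at one of the $k+1$ positions chosen uniformly, and accept with probability $\min\{1,r\}$.
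- *Death*, with probability $d_k$. Delete a uniformly chosen pulse, and accept with probability $\min\{1,1/r\}$, where $r$ is the ratio of the reverse birth.
- *Update*, otherwise. Apply Metropolis–Hastings steps that preserve $\pi(\varphi|\Lambda,\delta^2,k)$. Their form plays no role below.

**2. Refreshment.** Whatever the outcome of the move, keep $(k,\varphi)$ and draw in turn

$$
\begin{aligned}
\sigma^2&\sim\mathcal{IG}\big(n,\;Q(\delta^2,\varphi)/2\big)\\
\mathbf a&\sim\mathcal N\big(\hat{\mathbf a},\;\sigma^2\zeta(\mathbf H^{\mathrm T}\mathbf H)^{-1}\big)\\
\delta^{*2}&\sim\mathcal{IG}\big(\alpha_\delta+k/2,\;\beta_\delta+\|\mathbf H\mathbf a\|^2/(2\sigma^2)\big)\\
\Lambda^*&\sim p(\Lambda|k)\propto p(k|\Lambda)\,p(\Lambda).
\end{aligned}\tag{5}
$$

The new state is $(\Lambda^*,\delta^{*2},k,\varphi)$. When $k=0$, the draw of $\mathbf a$ is omitted and $\mathbf H\mathbf a=\mathbf 0$. ∎

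*Remark 1:* The ratio printed in [1, Eq. (6)] is $r/(k+1)$, and the position of the new pulse is left unspecified there. Roodaki, Bect, and Fleury [10] showed that the extra factor is an error which alters the target distribution. We follow them in using (4) and a uniform position. Theorem 1 covers both ratios.

### B. Uniform Geometric Convergence of the Algorithm

Define

$$
\omega\triangleq\left(\frac{\gamma_0+y_0^2}{\gamma_0+\|\mathbf y\|^2}\right)^{n},\qquad
\bar d_k\triangleq\int_0^\infty d_k(\Lambda)\,p(\Lambda|k)\,d\Lambda,\qquad
\eta\triangleq\omega\min_{1\le k\le m}\bar d_k.\tag{6}
$$

**Theorem 1:** *Assume (A), and let $p^{(i)}$ be the distribution of $(\Lambda,\delta^2,k,\varphi)$ after $i$ iterations of the algorithm of Section III-A. Then $\rho\triangleq1-\eta^m$ lies in $[1/2,1)$, and for every starting point in $\mathsf X$ and every $i\ge1$,*

$$
\|p^{(i)}-\pi\|_{TV}\le\rho^{\lfloor(i-1)/m\rfloor}\le2\rho^{\lfloor i/k_{\max}\rfloor}.\tag{7}
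$$

*If $r$ is replaced by $r/(k+1)$ in the algorithm, then (7) holds with $\pi$ replaced by the distribution $\tilde\pi\propto\pi/k!$.*

*Proof:* See Appendix B.

This is the bound of [1, Th. 1], with "almost every starting point" replaced by "every starting point" and with a constant that does not depend on that point.

**Corollary 1:** *Under (A) and with the ratio (4), the bound (7) also holds for the distribution of $(\Lambda,\delta^2,k,\varphi,\mathbf a,\sigma^2)$ and the full posterior.*

*Remark 2:* The rate can be bounded in closed form. The density $p(\Lambda|k)$ is the $\mathcal Ga(\alpha_\Lambda+k,\beta_\Lambda)$ density times a decreasing function, so its mean is at most $(\alpha_\Lambda+k)/\beta_\Lambda$. For $k\ge1$, we have $d_k(\Lambda)\ge ck/(k+\Lambda)$, which is convex and decreasing in $\Lambda$. Jensen's inequality then gives

$$
\eta\ge\frac{c\,\omega\,\beta_\Lambda}{1+\alpha_\Lambda+\beta_\Lambda}.
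$$

This estimate is not needed for the proof, and it is far too pessimistic to guide the length of a simulation.

## IV. CONCLUSIONS

Under the assumption made in [1], and with the corrected birth ratio, the sampler of Andrieu, Barat, and Doucet converges to the posterior at a geometric rate, uniformly in the starting point. The argument uses three features of the algorithm: the number of pulses is bounded, deaths are accepted with probability bounded below, and the refreshment forgets $\Lambda$ always and forgets $\delta^2$ in the empty model. The unbounded range of the hyperparameters is not an obstacle.

## APPENDIX A: NOTATION

- $\|\cdot\|$: Euclidean norm.
- $|S|$: area of $S$. $|\mathbf A|$: determinant of the matrix $\mathbf A$.
- $\lfloor z\rfloor$: largest integer not exceeding $z$.
- $\|\mu-\nu\|_{TV}\triangleq\sup_B|\mu(B)-\nu(B)|$. Applying a Markov kernel to both measures cannot increase it.
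- Kernels are composed from left to right: $\mathcal J\mathcal R$ means $\mathcal J$ followed by $\mathcal R$.
- $\mathcal Ga(\alpha,\beta)$ and $\mathcal{IG}(\alpha,\beta)$: laws on $(0,\infty)$ with densities proportional to $z^{\alpha-1}e^{-\beta z}$ and $z^{-\alpha-1}e^{-\beta/z}$, respectively.

## APPENDIX B: PROOF OF THEOREM 1

Lemma 1 bounds $Q$, and Lemma 2 is the routine check that the algorithm has the right target. Proposition 1 is the descent to the empty state, from which the theorem follows at once. We assume (A) throughout.

We first split the transition kernel $\mathcal K$. The refreshment (5) never reads the old value of $\Lambda$. When $k=0$, it does not read the old value of $\delta^2$ either, because then $Q=\gamma_0+\|\mathbf y\|^2$ and $\mathbf H\mathbf a=\mathbf 0$. Its input is therefore a point of

$$
\mathsf Z\triangleq\{\varnothing\}\cup\{(\delta^2,k,\varphi):\ \delta^2>0,\ 1\le k\le m,\ \varphi\in\Phi_k\},
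$$

where the single point $\varnothing$ represents $k=0$. Let $\mathcal J$ be the kernel from $\mathsf X$ to $\mathsf Z$ that performs the move and discards the unread variables. Let $\mathcal R$ be the refreshment, viewed as a kernel from $\mathsf Z$ to $\mathsf X$. Then $\mathcal K=\mathcal J\mathcal R$, and so

$$
\mathcal K^i=\mathcal J\mathcal L^{i-1}\mathcal R,\qquad\text{where }\mathcal L\triangleq\mathcal R\mathcal J.\tag{8}
$$

**Lemma 1:** *We have $y_0\ne0$, and $\gamma_0+y_0^2\le Q\le\gamma_0+\|\mathbf y\|^2$ on $\mathsf X$.*

*Proof:* Arrival times are positive, so row $0$ of every matrix $\mathbf H$ vanishes. Take $m$ pulses with $t_j=(j-\frac12)T_e$ and any durations. Rows $1,\dots,m$ of $\mathbf H$ then form a triangular matrix with positive diagonal, so the columns span $\{\mathbf v\in\mathbb R^T:v_0=0\}$. By (A), $y_0\neq0$.

For any $\varphi$, coordinate $0$ of $\boldsymbol\Pi\mathbf y$ vanishes, so $\|\mathbf y-\boldsymbol\Pi\mathbf y\|^2\ge y_0^2$. Both bounds now follow from (1), since $\|\mathbf y-\boldsymbol\Pi\mathbf y\|^2+\|\boldsymbol\Pi\mathbf y\|^2=\|\mathbf y\|^2$. ∎

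**Lemma 2:** *One iteration started from $\pi$ produces $(\Lambda,\delta^2,k,\varphi,\mathbf a,\sigma^2)$ distributed as the full posterior. In particular, $\pi\mathcal K=\pi$. With the ratio $r/(k+1)$, we have instead $\tilde\pi\mathcal K=\tilde\pi$.*

*Proof:* Let $\varphi^+\in\Phi_{k+1}$ be obtained by inserting $s$ at a given position of $\varphi$. Since $b_k\,p(k|\Lambda)=d_{k+1}\,p(k+1|\Lambda)$, (3) and (4) give

$$
\pi(\Lambda,\delta^2,k,\varphi)\,\frac{b_k\min\{1,r\}}{(k+1)|S|}
=\pi(\Lambda,\delta^2,k+1,\varphi^+)\,\frac{d_{k+1}\min\{1,1/r\}}{k+1}.\tag{9}
$$

The two sides are the densities, in $(\Lambda,\delta^2,\varphi,s)$, of an accepted birth and of the reverse death. Births and deaths are thus in detailed balance. The update is selected with a probability that depends only on $(\Lambda,k)$, and it preserves $\pi(\varphi|\Lambda,\delta^2,k)$. Hence the move preserves $\pi$.

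By (2), the first two draws in (5) sample $(\sigma^2,\mathbf a)$ from its posterior conditional given the other variables, so they turn $\pi$ into the full posterior. The last two draws are Gibbs steps for the full posterior, and they preserve it.

Finally, dividing the target by $k!$ turns (9) into the same identity with $r/(k+1)$ in place of $r$, and it changes no conditional law given $k$. This proves the last assertion. ∎

**Proposition 1:** *We have $0<\eta\le1/2$. With either ratio, $\mathcal L^m(z,\{\varnothing\})\ge\eta^m$ for every $z\in\mathsf Z$.*

*Proof:* Lemma 1 gives $0<\omega\le1$. For $k\ge1$, we have $0<d_k(\Lambda)\le1/2$ for all $\Lambda$, and so $0<\bar d_k\le1/2$. Hence $0<\eta\le1/2$.

Suppose that $z$ has $k\ge1$ pulses. A step of $\mathcal L$ keeps these pulses, draws $\Lambda$ from $p(\Lambda|k)$, and then selects a death with probability $d_k(\Lambda)$. A death is therefore selected with probability exactly $\bar d_k$. Whatever the hyperparameters and the deleted pulse, (4) and Lemma 1 give $1/r\ge\omega$, and the printed ratio only makes acceptance more likely. Thus the step removes a pulse with probability at least $\omega\bar d_k\ge\eta$.

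From $\varnothing$, a step of $\mathcal L$ stays at $\varnothing$ unless a birth is selected. It therefore stays with probability at least $1-c\ge1/2\ge\eta$.

Consequently, $k$ deaths followed by $m-k$ stays have probability at least $\eta^m$. ∎

*Proof of Theorem 1:* By Proposition 1, $\rho=1-\eta^m\in[1/2,1)$, and we can write

$$
\mathcal L^m(z,B)=(1-\rho)\,\mathbb I_B(\varnothing)+\rho\,\mathcal L'(z,B)
$$

for a Markov kernel $\mathcal L'$, where $\mathbb I_B$ is the indicator of $B$. The first term does not depend on $z$. For probability measures $\nu,\nu'$ on $\mathsf Z$, it follows that

$$
\|\nu\mathcal L^m-\nu'\mathcal L^m\|_{TV}=\rho\,\|\nu\mathcal L'-\nu'\mathcal L'\|_{TV}\le\rho\,\|\nu-\nu'\|_{TV}.
$$

Let $\mu$ be the initial distribution. Lemma 2 and (8) give

$$
\|\mu\mathcal K^i-\pi\|_{TV}
=\|\mu\mathcal J\mathcal L^{i-1}\mathcal R-\pi\mathcal J\mathcal L^{i-1}\mathcal R\|_{TV}
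\le\rho^{\lfloor(i-1)/m\rfloor}.\tag{10}
$$

The second inequality in (7) holds because $\lfloor(i-1)/m\rfloor\ge\lfloor i/m\rfloor-1$ and $\rho\ge1/2$. For the printed ratio, replace $\pi$ by $\tilde\pi$ in (10). ∎

*Proof of Corollary 1:* In (10), let the final kernel $\mathcal R$ also output $(\mathbf a,\sigma^2)$. It is still a Markov kernel, so the bound is unchanged. By Lemma 2, the term started from $\pi$ becomes the full posterior. ∎
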